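# A short proof of the tight n-approximation bound for monotone delay-driven routing on Hanan-type grids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree; Elmore delay; Global routing; Approximation ratio

**Abstract.** Samanta et al. (2015) state that their algorithm MAD connects $n$ sinks with critical Elmore delay at most $n$ times the optimum, on a class of grids whose wire capacitance is proportional to resistance. Their argument rests on a claim whose proof is left to an unpublished manuscript. We give a self-contained proof by a single comparison of terms, with no induction and no analysis of the greedy rule. We make explicit two conventions behind the original argument: parallel edges of one grid strip have equal weights, and the tree grows away from the source. Under these conventions the factor $n$ is tight. Neither can be omitted. If edges may be used in both directions, or if collinear edges have equal weights instead of parallel ones, the ratio of MAD is unbounded already for two sinks.

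## 1. Introduction

Delay-driven routing in VLSI design asks for a Steiner tree that carries a signal from a source to $n$ sinks with the smallest possible maximum delay. In the Elmore model [2], the delay of a sink depends on the whole tree, because side branches load the wires that they share with its path.

As an example, take the three-pin net of [1, Fig. 1(b)], with a trunk and two branches of resistance $R$ each and two sinks of capacitance $C$. Each sink has delay $3RC$, while each source–sink path on its own would have delay $2RC$. Thus

$$2RC\le 3RC\le 2RC+2RC.$$

The true delay lies between the delay of one isolated path and the sum over all isolated paths. Our proof consists of this observation in general form.

Many tree constructions take timing into account. Shortest-path Steiner trees are used in [4], greedy growth under Elmore delay in [5], and path-length objectives in [7,8]. Scheifele [6] approximates the optimal Elmore delay within 3.39 in the rectilinear plane and 4.11 in general metric spaces, by a different algorithm.

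Samanta, Erzin, Raha, Shamardin, Takhonov and Zalyubovskiy [1] introduced the Modified Algorithm of Dijkstra (MAD). Their main theorem [1, Theorem 2] gives it the ratio $n$ on a class $\Gamma_2$ of grids. They bound the critical delay by a sum of path delays, following the sinks in order of attachment, and compare each summand with an optimal tree for the sinks attached so far. The inductive step [1, Claim 4] and three preparatory lemmas are stated without proof and referred to a manuscript [9], which we have not seen.

We keep the plan of summing path delays, which is due to [1], but obtain the inequality in one step and for all pruned trees. For this we expand the delay into resistance–capacitance products. The idea goes back to Rubinstein, Penfield and Horowitz [3]. The upper bound in our lemma is a close relative of their inequality $T_D\le T_P$, and Cong, Leung and Zhou [4] applied the quantity $T_P$ to shortest-path trees. The lower bound by an isolated wire is standard. No result of these papers is assumed below.

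The statement of the theorem needs care. The proof in [1] uses that all paths from the source to a given sink have equal delay. This holds for isolated wires under conventions (H) and (M) below, and with these conventions we prove the full theorem. However, [1] declares its graph undirected, which drops (M), and its printed definition of the grid class differs from (H). **On either of these literal readings the theorem is false.** We give counterexamples, together with a small change to MAD that restores the bound in both cases.

Section 2 states the problem, and Section 3 gives the algorithm and the one lemma needed. Section 4 proves the bound and its tightness, and Section 5 concludes. The appendix contains the counterexamples.

## 2. Problem formulation

Let $G=(V,E)$ be a connected undirected graph in which edge $e$ has resistance $r_e\ge0$ and capacitance $c_e\ge0$. Vertex $0$ is the source, with driver resistance $r_0\ge0$, and vertices $1,\dots,n$ are the sinks. These vertices have capacitances, or *loads*, $c_0,\dots,c_n\ge0$. All other vertices have load zero.

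A *Steiner tree* is a subtree of $G$ rooted at $0$ that contains all sinks. It is *pruned* if there is a sink below each of its edges. For a Steiner tree $T$ we write:

- $P_v(T)$ for the path from $0$ to $v$, and $\rho_v(T)$ for the sum of its edge resistances;
- $C(T)$ for the total capacitance of the edges and vertices of $T$;
- $C_e$ for the total capacitance of the subtree rooted at the lower end of $e$.

The Elmore delay of $v$ is

$$t_v(T)=r_0\,C(T)+\sum_{e\in P_v(T)}r_e\Big(\frac{c_e}{2}+C_e\Big).\tag{1}$$

The *critical delay* is $t^*(T)=\max_{1\le v\le n}t_v(T)$. Let $T_{opt}$ minimize it over all Steiner trees, with no restriction on the direction of their edges.

We call $G$ *proportional* if $c_e=\kappa r_e$ for all $e$ and some constant $\kappa\ge0$. In a rectangular grid, a *strip* is the set of edges joining two consecutive columns, or two consecutive rows. We take $\Gamma_2$ to be the class of proportional grids with the following property.

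**(H)** All edges of one strip have the same resistance.

A Hanan grid with resistance proportional to length is an example. This agrees with [1, Claim 2], where two edges of one strip are said to belong to one line. The formula in the definition in [1] equates collinear edges instead.

## 3. Algorithm MAD

The algorithm grows a tree $T$ along *admissible* edges and keeps a label $\lambda_v$ at each vertex of $T$.

**Step 0.** Let $T=\{0\}$ and $\lambda_0=0$.

**Step 1.** Among the admissible edges $(i,j)$ with $i\in T$ and $j\notin T$, attach one with the least key

$$\lambda_i+\big(r_0+\rho_i(T)\big)(c_{ij}+c_j)+d_{ij},\qquad\text{where } d_{ij}=r_{ij}\Big(\frac{c_{ij}}2+c_j\Big).$$

**Step 2.** If $j$ is not a sink, put $\lambda_j=\lambda_i+d_{ij}$. If $j$ is a sink, delete all branches without sinks and put $\lambda_v=t_v(T)$ for every $v\in T$. Return to Step 1 while some sink is missing.

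The description in [1] can also be understood as labelling a non-sink $j$ with its whole key. Everything below holds for both versions and for any way of breaking ties.

Our second convention specifies the admissible edges.

**(M)** An edge $(i,j)$ is admissible when $j$ is one grid step farther from the source than $i$.

For a source at the corner $(0,0)$, these are the ordered pairs listed as grid edges in [1, Appendix A]. Paths of such edges starting at the source are called *monotone*.

Every vertex is reachable by admissible edges, so Step 1 can always be performed. Pruning occurs $n$ times, and the tree grows in between. Hence MAD terminates, and its output $T_{MAD}$ is a pruned Steiner tree.

### 3.1. Preliminary lemma

The *wire* of a sink $u$ in $T$ is the path $P_u(T)$ taken alone, with the driver and with no loads except $c_0$ and $c_u$. Let $\tau_u(T)$ be the delay of $u$ in its wire.

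**Lemma 1.** *For every Steiner tree $T$ and sink $v$ we have $\tau_v(T)\le t_v(T)$. If $T$ is pruned, then also*

$$t_v(T)\le\sum_{u=1}^n\tau_u(T).$$

**Proof.** Multiply out (1). Each term is non-negative, and is either a capacitance times a resistance above it, or $r_ec_e/2$. The delay $\tau_v(T)$ consists of some of these terms, which gives the first inequality.

For the second, assign each capacitance of $T$ to a sink. The load of a sink goes to that sink, $c_e$ goes to any sink below $e$, and $c_0$ goes to any sink. A capacitance assigned to $u$ lies on the wire of $u$, and so does every resistance above it. Thus each term of $t_v(T)$ containing this capacitance occurs in $\tau_u(T)$ with the same coefficient. Summing over $u$ finishes the proof. □

## 4. Theoretical analysis of MAD

### 4.1. Grid graphs with n terminals

**Theorem 1** ([1, Theorem 2], under (H) and (M)). *Let $G$ be a proportional grid satisfying (H), and let MAD use the edges allowed by (M). For any positions of the source and the $n$ sinks, any loads and any driver resistance,*

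$$t^*(T_{MAD})\le\sum_{u=1}^n t_u(T_{opt})\le n\,t^*(T_{opt}).$$

**Proof.** Suppose that the wire of $u$ has successive edge resistances $x_1,\dots,x_m$, with sum $\rho$. Since $\sum_i x_i^2/2+\sum_{i<j}x_ix_j=\rho^2/2$, formula (1) gives

$$\tau_u=r_0(c_0+c_u+\kappa\rho)+c_u\rho+\kappa\rho^2/2.$$

So $\tau_u$ depends on the path only through $\rho$, and is non-decreasing in $\rho$.

Every path from $0$ to $u$ crosses all strips that separate these vertices. A monotone path crosses each of them once and crosses no other strip, so by (H) it has the least possible resistance. By (M), therefore, $\tau_u(T_{MAD})\le\tau_u(T_{opt})$. Lemma 1 now yields

$$t^*(T_{MAD})\le\sum_{u}\tau_u(T_{MAD})\le\sum_{u}\tau_u(T_{opt})\le\sum_{u}t_u(T_{opt})\le n\,t^*(T_{opt}).\qquad\square$$

**Remark 1.** The grid served only to show that the paths have least resistance. The same bound therefore holds in every proportional graph, for every pruned tree whose source–sink paths have least resistance.

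In particular, let $D(v)$ be the least resistance of a path from $0$ to $v$, and call $(i,j)$ admissible when $D(j)=D(i)+r_{ij}$. With this rule, which costs one run of Dijkstra's algorithm, MAD is an $n$-approximation on all proportional graphs. The keys play no part, so under the same rule this also holds for the variants IMAD-1 and IMAD-2 of [1].

### 4.2. Tightness of the bound

As in [1, Appendix A.3], we make the driver resistance large and force $n$ long edges where one would suffice. A ladder is enough for this.

**Claim 1.** *Under the hypotheses of Theorem 1, for each $n$ the ratio $t^*(T_{MAD})/t^*(T_{opt})$ can be arbitrarily close to $n$.*

**Proof.** Take the grid $\{0,1\}\times\{0,\dots,n-1\}$ with source $(0,0)$ and $c_0=0$. The horizontal edges, or rungs, have $r_e=c_e=1$. The vertical edges have $r_e=c_e=\varepsilon$. Each vertex $(1,y)$ is a sink with load $(n-y)\delta$. Fix $r_0,\delta>0$ and let $\varepsilon>0$ be sufficiently small.

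At first the edges of the left column have keys $O(\varepsilon)$, while the rungs have keys at least $1/2$. So the whole left column is attached first. Its labels always agree up to $O(\varepsilon)$, and hence the rung to $(1,y)$ has key

$$\lambda_0+r_0+\tfrac12+(r_0+1)(n-y)\delta+O(\varepsilon).$$

The cheapest rung thus leads to the highest missing sink. The top sink is attached first, so the left column survives every pruning. Edges of the right column are admissible only upwards, and so never lead from an attached sink to a missing one. Consequently MAD uses all $n$ rungs, and $t^*(T_{MAD})\ge nr_0$.

The bottom rung and the right column form a Steiner tree whose critical delay tends to $r_0+\frac12$ as $\varepsilon,\delta\to0$. Finally, $nr_0/(r_0+\frac12)\to n$ as $r_0\to\infty$. □

## 5. Conclusion

Under (H) and (M), the factor $n$ for MAD is tight and follows from a property of all pruned least-resistance trees in proportional graphs. Without either convention, the greedy rule gives no bound in terms of $n$, as the appendix shows. Those examples use positive sink loads. We leave open whether (M) can be dropped when all loads vanish.

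## Appendix A. Necessity of the two conventions

Call a grid *line-uniform* if collinear edges have equal resistance. This is the condition printed in the definition in [1].

**Claim 2.** *For two sinks of equal load, the ratio $t^*(T_{MAD})/t^*(T_{opt})$ is unbounded in each of the following settings:*

*(a) proportional grids that satisfy (H) and are line-uniform, with every edge admissible in both directions;*

*(b) proportional line-uniform grids, with admissible edges given by (M).*

**Proof.** Let $L\ge2$ be an integer. The source is $(0,0)$, the sinks are $a$ and $b$, and $z$ is a non-sink.

- For (a), take the grid $\{0,1,2,3\}\times\{0,1\}$. Horizontal edges have resistance $1$ and vertical edges have resistance $L$. Put $a=(1,0)$, $z=(2,0)$, $b=(3,0)$.
- For (b), take the grid $\{0,1\}\times\{0,1,2\}$. The horizontal edges at heights $1$ and $2$ have resistance $L$, and all other edges have resistance $1$. Put $a=(1,0)$, $z=(1,1)$, $b=(1,2)$.

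In both cases set $r_0=c_a=c_b=1$, $c_0=0$ and $\kappa=1/(2\Lambda^2)$, where $\Lambda=r_0+\sum_{e\in E}r_e$. Both grids have the following properties.

1. The path $0,a,z,b$ consists of edges of resistance $1$, and $a$ is not adjacent to $b$.
2. Every non-sink is reachable from $0$ by an admissible path that avoids both sinks.
3. Every path from $0$ to a sink that does not start with $(0,a)$ has resistance greater than $L$.

*Comparing keys.* Each key or delay is a sum of resistance–capacitance products, with each pair having coefficient at most $1$. The edge capacitances therefore contribute at most $\Lambda\cdot\kappa\Lambda=1/2$. The remainder, which we call the *load part*, is an integer. So MAD always chooses an edge of least load part.

Attaching a non-sink adds no load, so the labels always have the same load parts as the true delays. Hence the key of $(i,j)$ has load part

$$\sum_s\big(1+\text{resistance of }P_j\cap P_s\big),$$

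where the paths are taken in $T\cup\{(i,j)\}$ and $s$ runs over the sinks of that tree.

*The first sink.* While $T$ contains no sink, the edge $(0,a)$ has load part $2$. By property 3, any other edge into a sink has load part greater than $L+1$. So the first sink attached is $a$, through $(0,a)$. After pruning, $T$ is this single edge.

*The second sink.* While $a$ is a leaf, an edge from a vertex other than $a$ into a non-sink has load part $1$. An edge leaving $a$ or entering $b$ has load part at least $2$. By property 2, an edge of the first kind is available as long as a non-sink is missing. Thus all non-sinks are attached before $b$, and $a$ remains a leaf.

Since $b$ is not adjacent to $a$, its path in $T_{MAD}$ does not start with $(0,a)$. Property 3 and $c_b=1$ give $t^*(T_{MAD})>L$.

On the path $0,a,z,b$, the delays of $a$ and $b$ have load parts $4$ and $6$. Hence $t^*(T_{opt})\le13/2$, and the ratio exceeds $2L/13$, which is unbounded. □

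## References

[1] R. Samanta, A.I. Erzin, S. Raha, Y.V. Shamardin, I.I. Takhonov, V.V. Zalyubovskiy, A provably tight delay-driven concurrently congestion mitigating global routing algorithm, Appl. Math. Comput. 255 (2015) 92–104.

[2] W.C. Elmore, The transient response of damped linear networks with particular regard to wideband amplifiers, J. Appl. Phys. 19 (1948) 55–63.

[3] J. Rubinstein, P. Penfield, M.A. Horowitz, Signal delay in RC tree networks, IEEE Trans. CAD 2 (1983) 202–211.

[4] J. Cong, K.-S. Leung, D. Zhou, Performance-driven interconnect design based on distributed RC delay model, in: ACM/IEEE Design Automation Conference, 1993, pp. 606–611.

[5] K.D. Boese, A.B. Kahng, B.A. McCoy, G. Robins, Near-optimal critical sink routing tree constructions, IEEE Trans. CAD 14 (1995) 1417–1436.

[6] R. Scheifele, Steiner trees with bounded RC-delay, Algorithmica 78 (2017) 86–109.

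[7] S. Held, E. Perner, Cost-distance Steiner trees for timing-constrained global routing, arXiv:2503.04419, 2025.

[8] K. Zhu, Provably good Prim-Dijkstra revisited: new theory and a practical algorithm for a classical VLSI routing problem with LLMs, arXiv:2607.17005, 2026.

[9] I.I. Takhonov, On properties of a Dijkstra-based algorithm for constructing delay driven Steiner trees, unpublished manuscript, Novosibirsk State University (as cited in [1]).
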